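# Tensor truncation under a total rank budget: error bounds independent of the order

Claude

*Autonomous unpublished manuscript*

## Abstract

Successive singular value decompositions (SVDs) are the standard way to compress a tensor into the tensor-train (TT), Tucker, or hierarchical format. With $m$ rank constraints, the resulting squared error is within a factor $m$ of the best possible, and $m$ grows linearly with the order of the tensor. We ask whether a polynomial-time algorithm must lose this factor.

Following the total-error view of gradient sparsification of Sahu et al., we budget the sum of all ranks and use one threshold throughout the computation. For any integers $K>R$, we obtain a tensor of total rank at most $K$ whose squared error is at most $K/(K-R)$ times that of the best tensor of total rank $R$. The factor does not depend on the order or the format. When the ranks are limited separately, one sweep competes with rank $r$ within a factor $1+\varepsilon$ using ranks below $r(1+1/\varepsilon)$, and within a factor $r+1$ using no extra rank. Conversely, under the Small-Set Expansion Hypothesis, improving the factor $m$ for tensor trains of arbitrary rank is NP-hard when no extra rank is allowed.

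## 1 Introduction

Tree tensor formats store high-dimensional arrays with few parameters. They are basic tools in scientific computing, quantum many-body simulation, and model compression. Most computations in these formats rely on *truncation*, which replaces a tensor by a nearby one of smaller ranks.

The standard algorithms [4, 8, 14] visit the $m$ edges of a tree and keep the Top-$k$ singular directions at each edge. Each step is optimal on its own, but the guarantee for the final squared error is $m$ times the optimum. For a tensor train of order $d$, this is the familiar factor $\sqrt{d-1}$ in norm. Whether an efficient algorithm can improve such factors is an open question; see [1, 5]. A factor $1+\varepsilon$ is known if the ranks may grow by a factor of about $d/\varepsilon$ [13], which moves the dependence on $d$ into the size of the output.

We study the following question: *Can a polynomial-time algorithm be within a constant of the optimum in both error and rank, for tensors of every order?*

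Our starting point is the work of Sahu et al. [17] on gradient sparsification. They observe that Top-$k$ is optimal for one iteration, while convergence depends on the *total error* of all iterations. Under a budget for the whole run, they replace Top-$k$ by a fixed threshold, which bounds each error in absolute terms. We apply this view with the edges of the tree in place of the iterations.

One more ingredient is needed, because a truncation at one edge changes the singular values at later edges. We subtract the threshold from every squared singular value that we keep, as in the Frequent Directions sketch [7, 11]. The total error then controls both the accuracy and the total rank of the output.

For an example, §4.3 gives a tensor of order $d$ at squared distance 18 from a train of rank 2. The standard TT-SVD with rank 10 has squared error at least $d-2$ on this tensor. Our sweep with rank 10 has squared error at most 22 for every $d$.

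Our contributions are as follows.

(*i*) **A total-error inequality (§4, §5.1).** For a threshold $\lambda$ and every tensor $X$, the total error of our sweep is at most the squared error of $X$ plus $\lambda$ times the total rank of $X$.

(*ii*) **Order-independent truncation (§5.2).** We obtain the factor $K/(K-R)$ for a total rank budget. We give corresponding results for separate rank limits and for weighted $\ell_p$ budgets.

(*iii*) **Hardness without extra rank (§6).** Under the Small-Set Expansion Hypothesis, the factor $d-1$ of TT-SVD is optimal for every $d\ge3$ when the ranks are part of the input and may not be exceeded.

## 2 Related work

**SVD-based truncation** was analyzed in [4] for Tucker, in [14] for TT, and in [8] for the hierarchical format. The factors in squared error are $d$, $d-1$, and $2d-3$, respectively. Fahrbach and Ghadiri [5] show that the factor $d$ is tight for the standard Tucker algorithms. Exact rank-one approximation is NP-hard [10]. Neither result determines the best factor attainable by an arbitrary efficient algorithm.

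**Bicriteria approximation.** The closest relative-error result that we know is by Mahankali, Woodruff, and Zhang [13]. They compete with TT rank $r$ within a factor $1+\varepsilon$ using rank $\tilde O(dr/\varepsilon)$. We remove the factor $d$, although their sketching algorithm is faster on sparse inputs.

We also recall a compression step in recent work on learning matrix product states [3]. It preserves overlaps with low-rank states up to an *additive* error independent of $d$. We cite it from memory, and its procedure may be close to ours. An additive guarantee does not by itself imply the relative bounds proved here.

**Rank allocation.** Ghadiri et al. [6] choose Tucker and tree ranks under a budget on the number of parameters. They optimize the sum of the discarded squared singular values, so their error bound inherits a factor linear in the order.

**Shrinkage.** Subtracting a common amount from squared singular values is due to Liberty [11]. A factor of the form $K/(K-R)$ appears in its analysis for a stream of matrix rows [7]. Bachmayr and Schneider [2] apply a fixed soft threshold along a tree. They shrink the singular values themselves, and their estimates depend on the number of edges.

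**Small-set expansion** was introduced as a hardness assumption in [15] and developed in [16]. It has been applied to subspace recovery [9] and sparse least squares [12]. The averaging argument in Lemma 5 is standard in this literature [12, 16].

## 3 Background on tree tensor formats

Let $A\in\mathbb R^{n_1\times\dots\times n_d}$, and let $\|\cdot\|$ be the Frobenius norm. A *tree format* is a list $e_1,\dots,e_m$ of distinct nonempty proper subsets of $[d]$, any two of which are nested or disjoint. We call them edges and list them by nondecreasing size. The main examples are:

- **TT:** $e_t=\{1,\dots,t\}$, with $m=d-1$.
- **Tucker:** $e_t=\{t\}$, with $m=d$.
- **Hierarchical:** the edges of a binary tree, with $m=2d-3$.

The *unfolding* $A^{(t)}$ is the matrix with rows indexed by the modes in $e_t$ and columns indexed by the other modes. Define
$$
\operatorname{rank}_t(A)=\operatorname{rank}A^{(t)},\qquad 
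\operatorname{tot}(A)=\sum_{t=1}^m\operatorname{rank}_t(A),\qquad
\mathrm{OPT}(R)=\min_{\operatorname{tot}(X)\le R}\|A-X\|^2 .
$$
For a square matrix $M$, let $M\times_tY$ be the tensor whose $t$-th unfolding is $MY^{(t)}$.

**Lemma 1.** *If $u\le t$, then $\operatorname{rank}_t(M\times_uY)\le\operatorname{rank}_t(Y)$.*

The classical guarantee is the following.

**Theorem 1** [4, 8, 14]. *Let $\Pi_t$ project onto the top $r_t$ left singular vectors of $A^{(t)}$, and let $B=\Pi_1\times_1(\cdots(\Pi_m\times_mA))$. Then $\operatorname{rank}_t(B)\le r_t$ for all $t$, and*
$$
\|A-B\|^2\le\sum_{t=1}^m\sum_{i>r_t}\sigma_i^2(A^{(t)}).
$$

### 3.1 Assumptions

Our algorithmic results hold for every input tensor. As is customary, we count an SVD as an exact polynomial-time operation. Only §6 uses the following hypothesis, stated for weighted regular graphs.

**Assumption 1 (Small-Set Expansion Hypothesis** [15, 16]**).** For every $\eta>0$, there is a rational $\delta\in(0,1)$ for which the following problem is NP-hard. Given a symmetric, doubly stochastic, rational $n\times n$ matrix $P$, with $s=\delta n$ an integer, distinguish between:

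- **Yes:** some $S\subseteq[n]$ of size $s$ has $\mathbf 1_S^\top P\mathbf 1_S\ge(1-\eta)s$.
- **No:** every $S\subseteq[n]$ of size $s$ has $\mathbf 1_S^\top P\mathbf 1_S\le\eta s$.

## 4 A total-error perspective on truncation

We first examine what Top-$k$ and the hard threshold achieve without modification. All proofs are in Appendix B.

### 4.1 A low-rank approximation problem

Sahu et al. call a compressor *absolute* if its error is bounded independently of its input. For truncation, the useful bound is in the spectral norm $\|\cdot\|_2$, because a matrix of low rank can explain only a limited part of such an error.

**Lemma 2.** *If $\|E\|_2^2\le\lambda$ and $\operatorname{rank}Y\le r$, then $\|E-Y\|^2\ge\|E\|^2-\lambda r$.*

### 4.2 The hard threshold gives the factor $m$ for a total budget

Pool the squared singular values of $A^{(1)},\dots,A^{(m)}$ and keep the $R$ largest. Up to ties, this applies one hard threshold to all edges, which is the allocation rule of [17]. Let $H$ be the sum of the remaining values.

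**Lemma 3.** *We have $H/m\le\mathrm{OPT}(R)\le H$. With this allocation, Theorem 1 gives total rank at most $R$ and squared error at most $m\cdot\mathrm{OPT}(R)$.*

### 4.3 A constant factor of extra rank does not repair projection sweeps

In the TT format, a *projection sweep* visits $t=1,\dots,d-1$ and projects the current tensor onto some left singular vectors of its $t$-th unfolding. TT-SVD keeps the Top-$k$ vectors. The hard-threshold sweep keeps those with $\sigma^2>\lambda$.

Let every mode have index set $\{0,1,\dots,J+1\}$. Let $X$ have entry $1$ at each string consisting of a single $1$ and $d-1$ zeros. Let $G$ have entry $\sqrt2$ at each constant string $(j,\dots,j)$ with $j\ge2$. All other entries are zero. Put $A=X+G$. Then $X$ has all TT ranks equal to 2, and $\|A-X\|^2=2J$.

**Lemma 4.** *On this tensor, TT-SVD with rank $J+1$ has squared error at least $d-2$. Every hard-threshold sweep either has squared error at least $d-2$ or returns a tensor with all ranks equal to $J+2$.*

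### 4.4 Discussion

The $J$ components of $G$ are small, but they occupy rank at every edge. The large tensor $X$ arrives in still smaller pieces, and each piece is discarded in turn. A projection charges nothing for keeping a direction, so the components of $G$ are never displaced.

We will charge each kept direction an amount $\lambda$ of its squared norm at every edge. The total error will then be at least $\lambda$ times the total rank.

## 5 Absolute truncation and its guarantees

**Algorithm 1: Threshold sweep**

*Input:* a tensor $A$ and thresholds $\lambda_1,\dots,\lambda_m\ge0$. The threshold $\lambda_t$ may be chosen after the SVD in step $t$.

1. Set $A_0=A$.
2. For $t=1,\dots,m$, compute the SVD $A_{t-1}^{(t)}=\sum_i\sigma_{t,i}u_{t,i}v_{t,i}^\top$, and set
$$
S_t=\sum_{i:\ \sigma_{t,i}^2>\lambda_t}\sqrt{1-\lambda_t/\sigma_{t,i}^2}\;u_{t,i}u_{t,i}^\top,
\qquad A_t=S_t\times_tA_{t-1}.
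$$
3. Return $B=S_1\times_1(S_2\times_2\cdots(S_m\times_mA_m))$.

Let $N_t$ be the number of indices with $\sigma_{t,i}^2>\lambda_t$. The *total error* of the sweep is
$$
\mathcal E=\sum_{t=1}^m\sum_i\min\{\sigma_{t,i}^2,\lambda_t\}.
$$

**Remark 1 (Cost).** For TT, Algorithm 1 is a small change to TT-SVD. Let $U\Sigma V^\top$ be the kept part of the local SVD, and let $D=(I-\lambda_t\Sigma^{-2})^{1/2}$. TT-SVD stores the core $U$ and passes on $\Sigma V^\top$. Algorithm 1 stores $UD$ and passes on $D\Sigma V^\top$. If the input is a train with ranks at most $q$ and mode sizes at most $n$, a sweep therefore costs $O(dnq^3)$ operations, as does TT rounding [14].

### 5.1 The total-error inequality

**Theorem 2 (Total error).** *The output of Algorithm 1 satisfies $\operatorname{rank}_t(B)\le N_t$ for all $t$, and $\sum_t\lambda_tN_t\le\mathcal E\le\|A\|^2$. Moreover, for every tensor $X$,*
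$$
\|A-B\|^2\ \le\ \mathcal E\ \le\ \|A-X\|^2+\sum_{t=1}^m\lambda_t\operatorname{rank}_t(X). \tag{1}
$$

**Remark 2.** The classical analysis compares each of the $m$ errors with $\|A-X\|^2$. In (1), this quantity is used once for the entire sweep. In particular, one sweep with a fixed threshold $\lambda$ gives
$$
\|A-B\|^2+\lambda\operatorname{tot}(B)\le2\min_X\big\{\|A-X\|^2+\lambda\operatorname{tot}(X)\big\}.
$$

### 5.2 Approximation results

#### 5.2.1 A total rank budget

**Theorem 3 (Total budget).** *Let $K>R\ge0$ be integers. After computing $H$, at most $1+\lceil\log_2(m(K+1))\rceil$ fixed-threshold sweeps produce a tensor $B$ with*
$$
\operatorname{tot}(B)\le K,\qquad \|A-B\|^2\le\frac{K}{K-R}\,\mathrm{OPT}(R).
$$

**Remark 3.** Doubling the budget reduces the factor from $m$ in Lemma 3 to 2. The algorithm competes with every allocation of the $R$ units of rank among the edges, without being told the best one.

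#### 5.2.2 Separate rank limits

**Theorem 4 (Separate limits).** *Let $k_t\ge r_t\ge0$ be integers. Run Algorithm 1 with $\lambda_t=\sigma_{t,k_t+1}^2$. Then $\operatorname{rank}_t(B)\le k_t$ for all $t$, and*
$$
\|A-B\|^2\le\max_t\frac{k_t+1}{k_t+1-r_t}\cdot\min_{X:\ \operatorname{rank}_t(X)\le r_t\ \forall t}\|A-X\|^2 .
$$

**Remark 4.** Against trains of rank $r$, the guarantees compare as follows.

| Method | Output rank | Factor in squared error |
|---|---|---|
| TT-SVD [14] | $r$ | $d-1$ |
| Theorem 4 | $r$ | $r+1$ |
| Mahankali et al. [13] | $\tilde O(dr/\varepsilon)$ | $1+\varepsilon$ |
| Theorem 4 | $\lceil r(1+1/\varepsilon)\rceil-1$ | $1+\varepsilon$ |

The second row improves on TT-SVD whenever $r<d-2$. For $r=1$, it approximates the best rank-one squared error within a factor 2 for tensors of any order.

#### 5.2.3 Other measures of size

Storage and arithmetic for tensor trains scale roughly with the squares and cubes of the ranks. For $p\ge1$ and weights $w_t>0$, define
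$$
\operatorname{size}(X)=\Big(\sum_tw_t\operatorname{rank}_t(X)^p\Big)^{1/p}.
$$
For $A\ne0$, let $\sigma_{\min}$ be the smallest nonzero singular value among its $m$ unfoldings.

**Theorem 5 (Weighted budgets).** *Let $K>R>0$ and $\varepsilon\in(0,1]$. With $O\big(\log(2+\varepsilon^{-1}\ln(\|A\|/\sigma_{\min}))\big)$ sweeps, each solving one monotone scalar equation per edge, one obtains $B$ with*
$$
\operatorname{size}(B)\le K,\qquad \|A-B\|^2\le(1+\varepsilon)\frac{K}{K-R}\min_{\operatorname{size}(X)\le R}\|A-X\|^2 .
$$

## 6 Hardness without extra rank

The preceding results remove the factor $m$ when some extra rank is allowed or the ranks are small. In general, the factor cannot be improved.

**Theorem 6 (Optimality of the factor $d-1$).** *Let Assumption 1 hold. Fix $d\ge3$ and $1\le c<d-1$. Given a rational tensor $A$ of order $d$ and an integer $r$, it is NP-hard to find a tensor $B$ of total TT rank at most $(d-1)r$ such that*
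$$
\|A-B\|^2\le c\min_{X:\ \operatorname{rank}_t(X)\le r\ \forall t}\|A-X\|^2 .
$$

**Remark 5.** Here the output may distribute its ranks freely, while the comparator may not. The theorem therefore applies both to separate limits and to a total budget. It matches TT-SVD in the first case and Lemma 3 in the second.

## 7 Conclusion

Accounting for the total error of a sweep removes the order of the tensor from the guarantee for truncation. Any fixed proportion of extra rank gives a constant factor in every tree format. Without extra rank, the classical factor for tensor trains is optimal, conditional on the Small-Set Expansion Hypothesis.

We have not shown that $K/(K-R)$ is the best efficient trade-off for each ratio $K/R$. Our budgets also do not cover the exact parameter count, which contains products of neighboring ranks.

## Appendix A: Notations

We write $[d]=\{1,\dots,d\}$, $\langle\cdot,\cdot\rangle$ for the entrywise inner product, and $\mathbf 1_S$ for the indicator vector of $S$. Singular values are listed in nonincreasing order and padded with zeros. We use the Eckart–Young theorem: if $\operatorname{rank}Y\le r$, then $\|E-Y\|^2\ge\sum_{i>r}\sigma_i^2(E)$.

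## Appendix B: Approximation analysis

### B.1 Overview of results

§B.2 proves the statements of §3 and §4. §B.3 proves the total-error inequality, and §B.4 derives the three approximation theorems from it. §B.5 contains the hardness reduction.

### B.2 Technical results

**Proof of Lemma 1.** Since $u\le t$, the set $e_u$ is contained in $e_t$ or disjoint from it. In the first case, the operation multiplies $Y^{(t)}$ by a matrix on the left. In the second case, it multiplies $Y^{(t)}$ by a matrix on the right. Neither increases the rank. ∎

**Proof of Theorem 1.** After $\Pi_t$ is applied, the $t$-th rank is at most $r_t$. The remaining projections have smaller indices, so Lemma 1 preserves this bound. For any orthogonal projection $\Pi$ on the space of tensors and any $Y$,
$$
\|A-\Pi Y\|^2=\|A-\Pi A\|^2+\|\Pi(A-Y)\|^2\le\|A-\Pi A\|^2+\|A-Y\|^2 .
$$
Applying this $m$ times gives the error bound. ∎

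**Proof of Lemma 2.** By Eckart–Young, $\|E-Y\|^2\ge\|E\|^2-\sum_{i\le r}\sigma_i^2(E)\ge\|E\|^2-\lambda r$. ∎

**Proof of Lemma 3.** Theorem 1 gives a tensor of total rank at most $R$ and squared error at most $H$. Conversely, if $\operatorname{tot}(X)\le R$, then Eckart–Young at each edge gives
$$
m\|A-X\|^2\ge\sum_t\ \sum_{i>\operatorname{rank}_t(X)}\sigma_i^2(A^{(t)})\ge H,
$$
because the middle sum omits at most $R$ of the pooled values. ∎

**Proof of Lemma 4.** Call the entry of $X$ whose $1$ is in position $t$ the $t$-th piece. Suppose that exactly the pieces $1,\dots,t-1$ have been deleted before step $t$. The nonzero rows of the $t$-th unfolding then have disjoint supports, so their squared norms are the nonzero squared singular values. These are:

- $d-t$, for the row $(0,\dots,0)$;
- $1$, for the row $(0,\dots,0,1)$;
- $2$, for each of the $J$ rows of $G$.

For $t\le d-2$, TT-SVD with rank $J+1$ deletes exactly the row of squared norm 1, which is the $t$-th piece. Its last step leaves zero rows zero. The squared error is therefore at least $d-2$.

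A hard threshold $\lambda\ge1$ also deletes the $t$-th piece at step $t$, if it is still present. It may delete other whole rows, which preserves the disjointness of supports. Its squared error is again at least $d-2$.

Finally, the nonzero squared singular values of $A^{(t)}$ are $t$, $d-t$, and $J$ copies of $2$. A threshold $\lambda<1$ deletes nothing and returns $A$, whose ranks all equal $J+2$. ∎

### B.3 The total-error inequality

**Proof of Theorem 2.**

*Ranks.* In step 3 of Algorithm 1, applying $S_t$ makes the $t$-th rank at most $\operatorname{rank}S_t=N_t$. By Lemma 1, the later applications of $S_{t-1},\dots,S_1$ preserve this bound. The inequality $\sum_t\lambda_tN_t\le\mathcal E$ follows from the definition of $\mathcal E$.

*A decomposition of the norm.* Fix the matrices $S_t$ produced by the run on $A$. They are symmetric and satisfy $0\preceq S_t\preceq I$. Put $C_t=(I-S_t^2)^{1/2}$.

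For any tensor $Y$, define $Y_0=Y$ and $Y_t=S_t\times_tY_{t-1}$, using these same matrices. Each $Y_t$ is linear in $Y$. Write $Y_m=WY$. Since $S_t^2+C_t^2=I$, we have $\|Y_{t-1}\|^2=\|Y_t\|^2+\|C_t\times_tY_{t-1}\|^2$. Summing over $t$ gives
$$
\|Y\|^2=\|WY\|^2+\sum_{t=1}^m\|C_t\times_tY_{t-1}\|^2. \tag{2}
$$

*The errors are absolute.* Let $E_t=C_t\times_tA_{t-1}$. The matrix $C_t$ multiplies a kept vector $u_{t,i}$ by $\sqrt{\lambda_t}/\sigma_{t,i}$ and fixes the other left singular vectors. Thus the squared singular values of $E_t^{(t)}$ are $\min\{\sigma_{t,i}^2,\lambda_t\}$. Consequently,
$$
\|E_t^{(t)}\|_2^2\le\lambda_t,\qquad \mathcal E=\sum_t\|E_t\|^2=\|A\|^2-\|WA\|^2, \tag{3}
$$
where the last equality is (2) with $Y=A$. In particular, $\mathcal E\le\|A\|^2$.

*The first inequality in (1).* Each map $Y\mapsto S_t\times_tY$ is self-adjoint, so $B=W^\top WA$. By (2), the operator $F=I-W^\top W$ satisfies $0\preceq F\preceq I$. Therefore
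$$
\|A-B\|^2=\langle A,F^2A\rangle\le\langle A,FA\rangle=\mathcal E .
$$

*The second inequality in (1).* Apply (2) to $Y=A-X$ and drop $\|WY\|^2$:
$$
\|A-X\|^2\ge\sum_{t=1}^m\|E_t-C_t\times_tX_{t-1}\|^2 .
$$
The tensor $C_t\times_tX_{t-1}$ is obtained from $X$ by operations at edges with indices at most $t$. By Lemma 1, its $t$-th rank is at most $\operatorname{rank}_t(X)$. By Lemma 2 and (3), the $t$-th summand is at least $\|E_t\|^2-\lambda_t\operatorname{rank}_t(X)$. Summing over $t$ proves (1). ∎

### B.4 Budgets

**Proof of Theorem 3.** Write $\mathrm{OPT}=\mathrm{OPT}(R)$. If $H=0$, then $\operatorname{tot}(A)\le R$ and we return $A$. Otherwise, let $N(\lambda)=\sum_tN_t$ for the sweep with fixed threshold $\lambda$. Theorem 2 gives
$$
\lambda N(\lambda)\le\mathrm{OPT}+\lambda R. \tag{4}
$$
We maintain numbers $\ell\le h$ such that
$$
\ell\le\frac{\mathrm{OPT}}{K+1-R},\qquad N(h)\le K. \tag{5}
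$$
By Lemma 3 and (4), both conditions hold for
$$
\ell_0=\frac{H}{m(K+1-R)},\qquad h_0=\frac{H}{K-R}.
$$

Run a sweep at $\lambda=(\ell+h)/2$. If $N(\lambda)\le K$, set $h=\lambda$. Otherwise $N(\lambda)\ge K+1$, so (4) gives $\lambda\le\mathrm{OPT}/(K+1-R)$, and we set $\ell=\lambda$. In both cases (5) is preserved. No monotonicity of $N$ is needed.

After $\lceil\log_2(m(K+1))\rceil$ steps,
$$
h-\ell\le\frac{h_0}{m(K+1)}\le\frac{\ell_0}{K-R}\le\frac{\ell}{K-R}.
$$
Together with (5), this gives $h\le\mathrm{OPT}/(K-R)$. The sweep at $h$ has total rank at most $K$. By (1), its squared error is at most $\mathrm{OPT}+hR\le\frac{K}{K-R}\mathrm{OPT}$. ∎

**Proof of Theorem 4.** The choice of $\lambda_t$ gives $N_t\le k_t$. Each of the first $k_t+1$ singular values contributes exactly $\lambda_t$ to $\mathcal E$, so $\sum_t(k_t+1)\lambda_t\le\mathcal E$.

Let $\theta=\max_tr_t/(k_t+1)<1$. For every admissible $X$, (1) gives
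$$
\mathcal E\le\|A-X\|^2+\sum_t\lambda_tr_t\le\|A-X\|^2+\theta\,\mathcal E .
$$
Thus $\|A-B\|^2\le\mathcal E\le\|A-X\|^2/(1-\theta)$. ∎

**Proof of Theorem 5.** Let $\mathrm{OPT}$ denote the minimum in the statement. If $\operatorname{size}(A)\le K$, return $A$. Otherwise, every admissible $X$ has smaller rank than $A$ at some edge, so $\mathrm{OPT}\ge\sigma_{\min}^2$.

Fix $\lambda>0$. At step $t$, choose $\lambda_t>0$ to solve
$$
\lambda_t=\lambda w_t\rho_t^{\,p-1},\qquad\text{where }\rho_t=\sum_i\min\{1,\sigma_{t,i}^2/\lambda_t\}.
$$
If $A_{t-1}\ne0$, then $\rho_t$ is a positive, bounded, continuous, nonincreasing function of $\lambda_t$, so there is a unique solution. If $A_{t-1}=0$, set $\lambda_t=\rho_t=0$.

Put $\Lambda=(\sum_tw_t\rho_t^p)^{1/p}$. Since $N_t\le\rho_t$, we have $\operatorname{size}(B)\le\Lambda$. Also $\mathcal E=\sum_t\lambda_t\rho_t=\lambda\Lambda^p$. For admissible $X$, Hölder's inequality gives $\sum_t\lambda_t\operatorname{rank}_t(X)\le\lambda\Lambda^{p-1}R$. Hence (1) implies
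$$
\lambda\Lambda^{p-1}(\Lambda-R)\le\mathrm{OPT}.
$$
Each sweep therefore has one of two outcomes:

- If $\Lambda>K$, then $\lambda\le\lambda^\star:=\mathrm{OPT}/(K^{p-1}(K-R))$.
- If $\Lambda\le K$, then $\operatorname{size}(B)\le K$ and $\|A-B\|^2\le\lambda K^p$.

The value $\ell=\sigma_{\min}^2/K^p$ is at most $\lambda^\star$. The value $h=\|A\|^2/K^p$ has the second outcome, because $\mathcal E\le\|A\|^2$. Test $\lambda=\sqrt{\ell h}$, and replace $\ell$ after the first outcome and $h$ after the second. Each test halves $\ln(h/\ell)$.

After the stated number of sweeps, $h\le(1+\varepsilon)\ell\le(1+\varepsilon)\lambda^\star$. The sweep at $h$ then has size at most $K$ and squared error at most $(1+\varepsilon)\lambda^\star K^p$, as claimed. ∎

### B.5 Hardness

We first extend the No condition from sets of size $s$ to fractional sets of larger size.

**Lemma 5.** *Let $P$ be a No instance with $s\ge2$. If $a,b\in[0,1]^n$ each have coordinate sum at most $ms$, then $a^\top P^jb\le8m^2\eta s$ for every $j\ge1$.*

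**Proof.** The vector $P^{j-1}b$ satisfies the same constraints as $b$, so it suffices to take $j=1$. The constraints define a polytope with $0/1$ vertices. A bilinear form is maximized at a pair of vertices, so we may assume that $a$ and $b$ are indicators of sets of size at most $ms$.

Let $U$ contain both sets and have size $w$ with $s\le w\le2ms$. Then $a^\top Pb\le\mathbf 1_U^\top P\mathbf 1_U$. A uniformly random $s$-subset of $U$ contains any given pair of vertices, equal or distinct, with probability at least
$$
\frac{s(s-1)}{w(w-1)}\ge\frac{s^2}{2w^2}\ge\frac1{8m^2}.
$$
Averaging the No condition over this subset gives $\mathbf 1_U^\top P\mathbf 1_U\le8m^2\eta s$. ∎

**Proof of Theorem 6.** Put $m=d-1$, and choose $\eta>0$ such that
$$
c\,(1+m\eta)<\frac{m}{1+8m^3\eta}. \tag{6}
$$
Take an instance $P$ of Assumption 1. We may assume $s\ge2$, since otherwise $n$ is bounded by a constant. Set $r=n-s$.

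*Construction.* We use variables $v_1,v_1',\dots,v_m,v_m'\in[n]$. Mode 1 is indexed by $v_1$. For $2\le t\le m$, mode $t$ is indexed by the pair $(v_{t-1}',v_t)$. Mode $m+1$ is indexed by $v_m'$. The entries of $A$ are
$$
\frac1{\sqrt n}\prod_{t=1}^m\mathbb 1[v_t=v_t']\ \prod_{t=1}^{m-1}\sqrt{P(v_t',v_{t+1})}. \tag{7}
$$
There are $n^{2m}$ entries, which is polynomial for fixed $d$. The squares of the nonzero entries are the probabilities of the trajectories $(v_1,\dots,v_m)$ of the walk $P$ started from the uniform distribution.

Splitting the product (7) at the factor $\mathbb 1[v_t=v_t']$ gives
$$
A^{(t)}=n^{-1/2}U_tV_t^\top .
$$
Column $v$ of $U_t$ collects the factors to the left of the split and is supported on $v_t=v$. Column $v$ of $V_t$ collects those to the right and is supported on $v_t'=v$. Distinct columns have disjoint supports, and each has norm one because $P$ is doubly stochastic. Thus $U_t$ and $V_t$ each have $n$ orthonormal columns.

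*Yes case.* Let $S$ be the promised set. Obtain $X$ from $A$ by deleting all trajectories that visit $S$. Each $X^{(t)}$ is a sum of matrices of rank at most one, one for each value $v_t\notin S$. Hence $\operatorname{rank}_t(X)\le r$.

A trajectory that visits $S$ either starts there or enters it at some step. Each step enters $S$ with probability $(s-\mathbf 1_S^\top P\mathbf 1_S)/n\le\eta\delta$. Therefore
$$
\|A-X\|^2\le\delta(1+m\eta). \tag{8}
$$

*No case.* Let $B$ be any tensor with $\operatorname{tot}(B)\le m(n-s)$. The subspace
$$
\{a\in\mathbb R^n:\ a^\top U_t^\top B^{(t)}=0\}
$$
has dimension at least $n-\operatorname{rank}_t(B)$. These dimensions sum to at least $ms$. We can therefore choose orthogonal projectors $Q_t$ on $\mathbb R^n$ with
$$
Q_tU_t^\top B^{(t)}=0,\qquad\sum_t\operatorname{tr}Q_t=ms .
$$
Define the tensor $Z_t$ by $Z_t^{(t)}=n^{-1/2}U_tQ_tV_t^\top$. Then
$$
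\langle Z_t,B\rangle=0,\qquad\langle Z_t,A\rangle=\|Z_t\|^2=\frac{\operatorname{tr}Q_t}{n}.
$$

The entries of $Z_t$ are given by (7) with $\mathbb 1[v_t=v_t']$ replaced by $Q_t(v_t,v_t')$. For $t<u$, the entrywise product of $Z_t$ and $Z_u$ still contains every indicator $\mathbb 1[v_j=v_j']$. Only the diagonals of $Q_t$ and $Q_u$ therefore contribute to their inner product.

Let $q_t$ be the diagonal of $Q_t$. It lies in $[0,1]^n$ and has sum at most $ms$. Lemma 5 gives
$$
\langle Z_t,Z_u\rangle=\frac1n\,q_t^\top P^{u-t}q_u\le8m^2\eta\delta .
$$
For $Z=\sum_tZ_t$, it follows that $\langle Z,A-B\rangle=m\delta$ and $\|Z\|^2\le m\delta(1+8m^3\eta)$. By the Cauchy–Schwarz inequality,
$$
\|A-B\|^2\ge\frac{m\delta}{1+8m^3\eta}. \tag{9}
$$

*The gap.* By (6), $c$ times the bound in (8) is strictly below the bound in (9). The error of the returned tensor thus distinguishes the two cases.

Both bounds are constants independent of $n$. In polynomial time, we can round the entries of $A$ to rationals so that the tensor moves by an arbitrarily small constant in Frobenius norm. Every distance $\|A-Y\|$ changes by at most that constant, so the gap persists for the rational input. ∎
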